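\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Bv}{\mathcal{B}_v}
\newcommand{\Kv}{\mathcal{K}_v}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Stability of DC Microgrids with Nested Nonlinear Control:\\ A Direct Proof for the Fast Communication Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested controllers for DC microgrids combine a saturated local integrator, which contains the converter voltages, with a distributed loop for current sharing. Skaga, Sadabadi and Bergna-Diaz gave a global exponential stability (G.E.S.) theorem for such a controller. It assumes a connected undirected communication graph, a monotone anti-windup leakage, a sufficiently large permanent leakage, and a sufficiently fast outer loop. This paper gives a short and elementary proof of that theorem, with the same leakage bound and without singular perturbation theory. Differentiating the outer-loop equation once shows that the disagreement between the set-points is damped, and is driven only by the rate of change of the currents. A single energy function then suffices. Stability holds up to a common shift of the dual variables, which is a symmetry of the model. The proof gives an explicit threshold for the dual time constants. It also extends from instantaneous primal dynamics to sufficiently small positive primal time constants.
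\end{abstract}

\noindent\textbf{Keywords:} DC microgrids; distributed control; nested control loops; Lyapunov stability; dynamic average consensus.

\section{Introduction}
A DC microgrid supplies its loads from several distributed generators (DGs), each connected through a power converter. The converters must keep their voltages within prescribed limits, and should divide the demand in proportion to their ratings. The first task is local, while the second is usually handled by communication. This leads to two nested control loops, whose interaction has to be certified for large disturbances and for any number of generators.

\subsection{Literature Review and Research Gap}
The controller considered here originates with Abdolmaleki and Bergna-Diaz \cite{AB}. An AC counterpart was analyzed in \cite{ASB} by eliminating the primal communication state, passing to relative coordinates, and applying singular perturbation theory. Skaga, Sadabadi and Bergna-Diaz \cite{SSB} adapted this method to DC networks, extending a preliminary analysis by Skaga, Abdolmaleki and Bergna-Diaz that is described there. Their main result, \cite[Theorem~2]{SSB}, is the subject of this paper. The companion paper \cite{Slow} and the later paper \cite{Later} also use singular perturbations, but they change both the controller and the ordering of the time scales. We know of no other proof of \cite[Theorem~2]{SSB}.

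The argument in \cite{SSB} first constructs a quasi-steady state, a reduced system and a boundary-layer system. Each of the two systems receives its own Lyapunov analysis, and the reduced one requires the Jacobian of an auxiliary monotone map. The coupling between them is left to \cite[Theorem~11.4]{Khalil}, which rests on converse Lyapunov theorems and is formulated on a neighborhood of the equilibrium. Moreover, the exponential rate is derived from a quadratic dissipation bound that, because of the saturation, cannot hold on the whole state space (Remark~\ref{rem:relation}).

\subsection{Contribution}
We prove the theorem directly on the coupled system. The simplification comes from using the disagreement between the set-points as the outer-loop coordinate. This variable obeys a linear equation, and its damping is the only place where the dual time constants enter the energy balance. The proof then consists of differentiating one function and completing squares. None of the constructions listed above is needed, and no stability theorem is invoked. Brouwer's theorem is used once, only to show that an equilibrium exists.

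Several ingredients are known. The first two terms of our energy function form the Lur'e--Postnikov function that \cite{SSB} uses for its reduced system. Adding slow and fast energies is the composite Lyapunov method of Saberi and Khalil \cite{SK}; see \cite{YZSC} for Lur'e systems. The outer loop is a proportional--integral average consensus estimator \cite{FYL}, and the errors of such estimators are known to be governed by the rate of change of their inputs \cite{Kia}. The extension in Section~\ref{sec:full} uses a storage function in the velocities, as in Krasovskii passivity \cite{KCFS}. Our contribution is the choice of coordinates and estimates that reduces this particular theorem to a short calculation.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stability} proves the main theorem and then extends it to the model with primal dynamics. Section~\ref{sec:case} evaluates the conditions for identical generators, and Section~\ref{sec:conclusion} concludes.

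\section{System Modeling and Control Framework}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\Id$ for the identity, and $\one$ for the vector of ones. The symbols $\succeq$ and $\succ$ denote the usual ordering of symmetric matrices. There are $n$ DGs, and $\Pi\triangleq\Id-\one\one^\top/n$ is the orthogonal projection onto $\one^\perp\subset\mathbb{R}^n$. A bar marks an equilibrium value, and $\tilde x\triangleq x-\bar x$.

\subsection{Dynamical Model of Microgrids}
The model is that of \cite{SSB}. Let $x=\mathrm{col}(I,I^\E,V^\Nd)$ collect the DG currents, line currents and bus voltages, and let $u$ be the vector of converter voltages. Then
\begin{subequations}\label{network}
\begin{align}
L^\G\dot I&=u-\beta^\G V^\Nd-R^\G I,\label{current}\\
L^\E\dot I^\E&=-\beta^\E V^\Nd-R^\E I^\E,\\
C^\Nd\dot V^\Nd&=\beta^{\G\top}I+\beta^{\E\top}I^\E-G^{\mathrm{cte}}V^\Nd-I^{\mathrm{cte}}.
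\end{align}
\end{subequations}
Here $\beta^\G$ and $\beta^\E$ are incidence matrices and $I^{\mathrm{cte}}$ is a constant load current. The matrices
\[
\mathcal Q\triangleq\mathrm{bdiag}\{L^\G,L^\E,C^\Nd\},\qquad
\mathcal P\triangleq\mathrm{bdiag}\{R^\G,R^\E,G^{\mathrm{cte}}\}
\]
are diagonal and positive definite. The terms containing $\beta^\G$ and $\beta^\E$ form a skew-symmetric coupling.

\subsection{Nested Control Framework}
The inner-loop state $v$ and the primal and dual outer-loop states $\lambda$ and $\zeta$ satisfy
\begin{subequations}\label{control}
\begin{align}
\tau\dot v&=-\rho(v)v-\Bv(v-v^*)+\Kv(\lambda-\Lambda I),\qquad u=\omega(v),\label{inner}\\
\tau_p\dot\lambda&=\Lambda I-M\lambda-\Lap\zeta,\qquad M\triangleq\Id+k\Lap,\label{primal}\\
\tau_d\dot\zeta&=\Lap\lambda.\label{dual}
\end{align}
\end{subequations}
The time constants $\tau$ and $\tau_d$, the gain $\Kv$, the inverse current ratings $\Lambda$, and the permanent leakage $\Bv=\mathrm{diag}(\mathcal B_i)$ are positive diagonal matrices. Further, $k>0$, $v^*$ is a constant vector, and $\Lap$ is the Laplacian of the communication graph. The saturation $\omega(v)=\mathrm{col}(\omega(v_i))$ and the anti-windup leakage $\rho(v)=\mathrm{diag}(\rho(v_i))$ are given by
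\begin{align*}
\omega(s)&=V^*+\Delta\tanh(s/\Delta),\\
\rho(s)&=\alpha\Big(1+\tfrac12\big[\tanh(\mathrm b(s-v_{\mathrm{pos}}))-\tanh(\mathrm b(s-v_{\mathrm{neg}}))\big]\Big),
\end{align*}
with $\Delta,\alpha,\mathrm b>0$. In particular, $\omega$ is bounded, $0<\omega'\le1$, and $\rho>0$.

The system in \cite[Theorem~2]{SSB} is \eqref{network}--\eqref{control} with $\tau_p=0$. In that case $\lambda=M^{-1}(\Lambda I-\Lap\zeta)$, and the state is $X=(x,v,\zeta)$. In Section~\ref{sec:full}, $\tau_p$ is a positive diagonal matrix and $X=(x,v,\lambda,\zeta)$.

\begin{assumption}[Laplacian Matrix]\label{ass:graph}
The communication graph is undirected and connected.
\end{assumption}

Thus $\Lap\succeq0$, $\ker\Lap=\mathbb R\one$ and $\Lap\Pi=\Pi\Lap=\Lap$. Let $\mu$ be the smallest positive eigenvalue of $\Lap$; if $n=1$, any $\mu>0$ will do.

\section{System Steady State and Stability Assessment}\label{sec:stability}

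\subsection{Equilibrium Analysis}
Adding a multiple of $\one$ to $\zeta$ maps solutions to solutions, so no equilibrium is isolated. Also, $\one^\top\tau_d\zeta$ is conserved. Stability must therefore be understood on the level sets of this quantity, which are translates of one another. We call the system \emph{G.E.S.} if each level set contains an equilibrium $\bar X$ and there are $m,a>0$ such that every solution in that level set satisfies
\[
|X(t)-\bar X|\le m e^{-at}|X(0)-\bar X|\qquad\text{for all }t\ge0.
\]

An equilibrium always exists. The outer loop is at rest exactly when
\[
\lambda=(\Id-\Pi)\Lambda I,\qquad \Lap\zeta=\Pi\Lambda I,
\]
and the second equation has one solution $\zeta$ in each level set. For fixed $v$, the network has a unique steady state, since its coefficient matrix has symmetric part $-\mathcal P$. The corresponding current $I(v)$ is affine in $\omega(v)$, and hence bounded. The remaining equation is
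\[
v=(\rho(v)+\Bv)^{-1}\big(\Bv v^*-\Kv\Pi\Lambda I(v)\big).
\]
Its right-hand side is continuous and bounded, so it maps a closed ball into itself, and Brouwer's theorem gives a solution. From now on we fix a level set and an equilibrium in it.

\subsection{Outer-Loop Disagreement}\label{sec:outer}
Define the disagreement $y$ and its damping matrix $N$ by
\[
y\triangleq\Pi\lambda=\Pi\tilde\lambda,\qquad N\triangleq\Lap\tau_d^{-1}\Lap .
\]
Multiplying \eqref{primal} by $\Id-\Pi$ gives the first identity below. Differentiating \eqref{primal} and inserting \eqref{dual} gives the second:
\begin{align}
\tilde\lambda-\Lambda\tilde I&=y-\Pi\Lambda\tilde I-(\Id-\Pi)\tau_p\dot\lambda,\label{average}\\
\tau_p\ddot\lambda+M\dot\lambda+Ny&=\Lambda\dot I.\label{differentiated}
\end{align}
For $\tau_p=0$, projecting \eqref{differentiated} onto $\one^\perp$ yields the equation on which the proof rests:
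\begin{equation}\label{disagreement}
M\dot y=-Ny+\Pi\Lambda\dot I .
\end{equation}

These coordinates lose no information. The vector $(\tilde x,\tilde v,y,\tau_p\dot\lambda)$ depends linearly on $\tilde X$. If it vanishes, then $\tilde\lambda=0$ by \eqref{average}, so $\Lap\tilde\zeta=0$ by \eqref{primal}, and $\one^\top\tau_d\tilde\zeta=0$ forces $\tilde\zeta=0$. Its norm is therefore equivalent to $|\tilde X|$ on the level set.

\subsection{Stability Analysis}

\begin{assumption}[Monotonicity]\label{ass:monotone}
The function $s\mapsto\rho(s)s$ is nondecreasing.
\end{assumption}

\begin{Theorem}[Global Exponential Stability]\label{thm:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:monotone} hold, and suppose that
\begin{equation}\label{condition}
\Bv\succeq K_4^\top(R^\G)^{-1}K_4,\qquad K_4\triangleq-\tfrac12(\Id-\Lambda\Pi\Kv).
\end{equation}
Then there is $\varepsilon^*>0$ such that the system \eqref{network}--\eqref{control} with $\tau_p=0$ is G.E.S. whenever $\|\tau_d\|\le\varepsilon<\varepsilon^*$. The threshold $\varepsilon^*$ is given by \eqref{threshold} and does not depend on $\tau$, $v^*$ or $I^{\mathrm{cte}}$.
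\end{Theorem}

\begin{proof}
Put $\Omega\triangleq\omega(v)-\omega(\bar v)$, $\Gamma\triangleq\rho(v)v-\rho(\bar v)\bar v$ and $\xi\triangleq\mathrm{col}(\tilde x,\Omega)$. By \eqref{inner} and \eqref{average},
\begin{equation}\label{shifted}
\tau\dot{\tilde v}=-\Gamma-\Bv\tilde v+\Kv(y-\Pi\Lambda\tilde I).
\end{equation}

\emph{Step 1: The leakage.}
The continuous function $(\rho(s)s)'+\mathcal B_i\tanh^2(s/\Delta)$ equals $\rho(0)>0$ at $s=0$, and is everywhere at least $\mathcal B_i\tanh^2(s/\Delta)$. Hence it is bounded below by some $\delta>0$, for all $s$ and $i$. Since $\tanh^2(s/\Delta)=1-\omega'(s)$ and $\omega'\le1$, we obtain $(\rho(s)s)'+\mathcal B_i\ge(\mathcal B_i+\delta)\omega'(s)$. Integrate from $\bar v_i$ to $v_i$ and multiply by $\Omega_i$, which has the sign of $\tilde v_i$. Summing over $i$ gives
\begin{equation}\label{sector}
\Omega^\top(\Gamma+\Bv\tilde v)\ge\Omega^\top(\Bv+\delta\Id)\Omega .
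\end{equation}

\emph{Step 2: The energy balance.}
Let
\[
U\triangleq\tfrac12\tilde x^\top\mathcal Q\tilde x+\sum_{i=1}^n\tau_i\int_{\bar v_i}^{v_i}\big(\omega(s)-\omega(\bar v_i)\big)\,ds+\tfrac12y^\top My .
\]
By \eqref{network} and \eqref{disagreement}, the three terms have the derivatives $-\tilde x^\top\mathcal P\tilde x+\tilde I^\top\Omega$, $\;\Omega^\top\tau\dot{\tilde v}$ and $-y^\top Ny+y^\top\Lambda\dot I$. Using \eqref{shifted} and \eqref{sector}, we find
\begin{equation}\label{balance}
\dot U\le-q(\xi)+y^\top(\Kv\Omega+\Lambda\dot I)-y^\top Ny,
\end{equation}
where
\begin{align*}
q(\xi)&\triangleq\tilde x^\top\mathcal P\tilde x+2\tilde I^\top K_4\Omega+\Omega^\top(\Bv+\delta\Id)\Omega\\
&=\big|\mathcal P^{1/2}\tilde x+\mathcal P^{-1/2}\mathrm{col}(K_4\Omega,0,0)\big|^2
+\Omega^\top\big(\Bv-K_4^\top(R^\G)^{-1}K_4\big)\Omega+\delta|\Omega|^2 .
\end{align*}
By \eqref{condition}, the quadratic form $q$ is positive definite; let $\sigma$ be its smallest eigenvalue. By \eqref{current},
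\[
\Kv\Omega+\Lambda\dot I=\Kv\Omega+\Lambda(L^\G)^{-1}\big(\Omega-\beta^\G\tilde V^\Nd-R^\G\tilde I\big)=F\xi
\]
for a constant matrix $F\ne0$. Finally, $y\perp\one$ gives $y^\top Ny\ge|\Lap y|^2/\varepsilon\ge\mu^2|y|^2/\varepsilon$. Set
\begin{equation}\label{threshold}
\varepsilon^*\triangleq\frac{4\sigma\mu^2}{\|F\|^2}.
\end{equation}
For each $\varepsilon<\varepsilon^*$, the discriminant test gives a constant $c>0$ such that
\begin{equation}\label{dissipation}
\dot U\le-\sigma|\xi|^2+\|F\|\,|\xi|\,|y|-\frac{\mu^2}{\varepsilon}|y|^2\le-c\big(|\xi|^2+|y|^2\big).
\end{equation}

\emph{Step 3: The exponential rate.}
Because $\Omega$ saturates, \eqref{dissipation} does not control $|\tilde v|^2$. The permanent leakage does. From \eqref{shifted}, $\tilde v^\top\Gamma\ge0$ and Young's inequality,
\[
\frac{d}{dt}\,\tilde v^\top\tau\tilde v
\le-\tilde v^\top\Bv\tilde v+\big|\Bv^{-1/2}\Kv(y-\Pi\Lambda\tilde I)\big|^2
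\le-\tilde v^\top\Bv\tilde v+c_1\big(|\xi|^2+|y|^2\big)
\]
for some $c_1>0$. With $\eta\triangleq c/(2c_1)$, the function $W\triangleq U+\eta\,\tilde v^\top\tau\tilde v$ therefore satisfies
\[
\dot W\le-\tfrac c2\big(|\tilde x|^2+|y|^2\big)-\eta\,\tilde v^\top\Bv\tilde v .
\]
The $i$th integral in $U$ lies between $0$ and $\tilde v_i^2/2$. Thus $W$ is bounded above and below by positive multiples of $|\tilde x|^2+|\tilde v|^2+|y|^2$, and hence of $|\tilde X|^2$ by Section~\ref{sec:outer}. It follows that $\dot W\le-2aW$ for some $a>0$. Every solution is therefore bounded, exists for all $t\ge0$, and satisfies $W(t)\le e^{-2at}W(0)$. This is G.E.S.
\end{proof}

\begin{Remark}[Relation to the Original Statement]\label{rem:relation}
Theorem~\ref{thm:main} contains \cite[Theorem~2]{SSB}, as the following comparison shows.
\begin{itemize}
\item \emph{The matrix $K_4$ is the same.} In \cite{SSB}, $K_4=-\frac12(\Id+\Lambda K_3^\top)$, where
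\[
K_1=M^{-1},\qquad K_2=[\Lap K_1\Lap]^{-1}\Lap K_1,\qquad K_3=\Kv(K_1-K_1\Lap K_2-\Id).
\]
The inverse in $K_2$ exists only on $\one^\perp$, but every solution of $\Lap K_1\Lap K_2=\Lap K_1$ satisfies $\Lap K_2=\Pi$. Since $K_1(\Id-\Pi)=\Id-\Pi$, we get $K_3=-\Kv\Pi$.

\item \emph{The leakage bound is covered, including equality.} The requirement in \cite{SSB} is $\Bv\succeq\mathcal B_v^*\Id$, where $\mathcal B_v^*$ is the largest eigenvalue of $K_4^\top(R^\G)^{-1}K_4$. This implies \eqref{condition}. Assumption~\ref{ass:monotone} is the monotonicity of $\Gamma$ assumed there.

\item \emph{The time scales are covered.} In \cite{SSB} the range is $\tau_d\ll\varepsilon<\varepsilon^*$, and $\varepsilon$ is identified with the integrator time constant. Our $\varepsilon^*$ is independent of $\tau$, so this choice is allowed.

\item \emph{Two hypotheses are dropped.} The statement in \cite{SSB} also asks that an auxiliary map $\mathcal M_x$ be strictly monotone, and its proof assumes the bound
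\[
\tilde x^\top\mathcal P\tilde x+2\tilde I^\top K_4\Omega+\tilde v^\top\Bv\Omega\ge\Upsilon\big(|\tilde x|^2+|\tilde v|^2\big),\qquad\Upsilon>0 .
\]
We use neither. The bound cannot hold globally, since at $\tilde x=0$ its left-hand side grows only linearly in $|\tilde v|$. Step~3 takes its place.
\end{itemize}
\end{Remark}

\subsection{Stability with Primal Dynamics}\label{sec:full}
The proof in \cite{SSB} closes by asserting stability also when the primal dynamics are retained and $\tau_p\ll\tau_d$. A quadratic correction to $U$ proves this, even without an ordering between $\tau_p$ and $\tau_d$.

\begin{Theorem}[Full-Order Model]\label{thm:full}
Let Assumptions~\ref{ass:graph} and~\ref{ass:monotone} and condition \eqref{condition} hold. For each $\varepsilon\in(0,\varepsilon^*)$ there is $\varepsilon_p>0$ such that \eqref{network}--\eqref{control} is G.E.S. for all positive diagonal $\tau_d$ and $\tau_p$ with $\|\tau_d\|\le\varepsilon$ and $\|\tau_p\|\le\varepsilon_p$.
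\end{Theorem}

\begin{proof}
Let $p\triangleq\dot\lambda$, so that $\dot y=\Pi p$, and let $c$ be the constant in \eqref{dissipation}. Since $\dot I$ is linear in $\xi$, we can fix $\theta\in(0,c]$ with $\theta|\Lambda\dot I|^2\le c|\xi|^2$. Put $\varepsilon_p\triangleq\theta/(4+4\|\Kv\|)$ and
\[
U_p\triangleq U+y^\top\tau_pp+\tfrac\theta2\big(p^\top\tau_pp+y^\top Ny\big).
\]
The part of $U_p$ that depends on $(y,p)$ is at least $\frac12|y+\tau_pp|^2+\frac12p^\top\tau_p(\theta\Id-\tau_p)p$. It is positive definite because $0\prec\tau_p\prec\theta\Id$.

By \eqref{average} and \eqref{differentiated}, the right-hand side of \eqref{balance} now gains the terms $-\Omega^\top\Kv(\Id-\Pi)\tau_pp$ and $-y^\top\tau_p\dot p$. The two corrections in $U_p$ satisfy
\begin{align*}
\frac{d}{dt}\,y^\top\tau_pp&=y^\top\tau_p\dot p+(\Pi p)^\top\tau_pp,\\
\frac{d}{dt}\big(p^\top\tau_pp+y^\top Ny\big)&=2p^\top(\Lambda\dot I-Mp)\le|\Lambda\dot I|^2-|p|^2,
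\end{align*}
where the second line uses \eqref{differentiated}, $N\Pi=N$ and $M\succeq\Id$. Adding these contributions gives
\[
\dot U_p\le-\tfrac\theta2\big(|\xi|^2+|y|^2+|p|^2\big)+\big[\Pi p-(\Id-\Pi)\Kv\Omega\big]^\top\tau_pp .
\]
The last term is at most $\varepsilon_p(1+\|\Kv\|)(|\xi|^2+|p|^2)$, so
\[
\dot U_p\le-\tfrac\theta4\big(|\xi|^2+|y|^2+|p|^2\big).
\]
By \eqref{average}, the input $\Kv(\tilde\lambda-\Lambda\tilde I)$ of the inner loop is linear in $(\xi,y,p)$. By Section~\ref{sec:outer}, the norm of $(\tilde x,\tilde v,y,p)$ is equivalent to $|\tilde X|$. Step~3 therefore applies with $U_p$, $(y,p)$ and $\theta/4$ in place of $U$, $y$ and $c$.
\end{proof}

\section{Case Study: Identical Generators}\label{sec:case}
Consider $n\ge2$ identical DGs, each attached to its own bus, so that $\beta^\G\beta^{\G\top}=\Id$. Write $R^\G=r\Id$, $L^\G=l\Id$, $\Lambda=\ell\Id$, $\Kv=\kappa\Id$ and $\Bv=\mathcal B\Id$. Then $K_4=-\frac12(\Id-\kappa\ell\Pi)$, and \eqref{condition} becomes
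\[
\mathcal B\ge\mathcal B_v^*=\frac{\max\{1,(\kappa\ell-1)^2\}}{4r}.
\]
Suppose that $\gamma\triangleq(\mathcal B_v^*/\mathcal B)^{1/2}<1$. Since $\|K_4\|^2=r\mathcal B_v^*$, we have $2|\tilde I^\top K_4\Omega|\le\gamma(r|\tilde I|^2+\mathcal B|\Omega|^2)$. Hence $\sigma\ge(1-\gamma)d$, where $d$ is the smallest diagonal entry of $\mathcal P$ and $\Bv$. Moreover, $FF^\top$ is a multiple of the identity, and \eqref{threshold} gives
\[
\varepsilon^*\ge\frac{4(1-\gamma)\,d\,\mu^2}{(\kappa+\ell/l)^2+(1+r^2)(\ell/l)^2}.
\]
For given component values, this bound depends on the size and topology of the microgrid only through the algebraic connectivity $\mu$ of the communication graph.

\section{Conclusion and Future Work}\label{sec:conclusion}
Once the outer loop is written in terms of the disagreement between the set-points, the stability theorem of \cite{SSB} follows from one energy balance. The argument retains the original leakage bound, is valid arbitrarily far into saturation, and extends to sufficiently fast primal dynamics. The threshold \eqref{threshold} is sufficient, and we do not claim that it is sharp. Improving it, and allowing for communication delays, are left for future work.

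\end{document}
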